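# Limits of Truncated Gradient Methods for Online Debiased Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the online debiased lasso of Han, Luo, Lin and Huang extends to algorithms that replace its Gram matrix by a truncated stochastic gradient iterate. The truncation may be any measurable map. Suppose that $N\le p$ observations of dimension $p$ arrive in batches of size $n$, the step size per observation is at least $\eta$, the iterates are polynomially bounded, and at most $1/(n\eta^2)$ further bits are stored. Under Gaussian design, every such algorithm has effective sample size at most $n+N/(pn\eta^2)$ up to logarithmic factors, although its iterate is an exact real vector. A specially constructed map attains this bound, capped at $N$, for well-conditioned sub-Gaussian models with a known sparsity bound, provided that $n\eta\log p\le1$ and there are at least $\log^3p$ batches. For $\eta=1/N$, fixed sparsity and fixed $n\ge2$, this gives three thresholds with sharp exponents. The lasso rate is lost at $p=N^2$, root-$N$ inference at $p=N^{5/2}$, and every polynomial rate at $p=N^3$. The proof rests on a streaming lower bound that measures memory by the mutual information between consecutive states.

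## 1 Introduction

When high-dimensional data arrive as a stream, inference must be based on what was kept from earlier batches. The online debiased lasso (ODL) of Han et al. (2021) keeps the $p\times p$ Gram matrix. From it, ODL solves a lasso and a nodewise lasso after each batch, and it gives asymptotically normal estimators even when $p$ grows faster than every power of the sample size. A much cheaper approach keeps only the current estimate, takes a gradient step on each new batch, and truncates the result (Langford et al., 2009; Fan et al., 2018). Remark 3 of Han et al. (2021) leaves open whether estimators built on these algorithms have the same distributional properties.

In this paper, we show that at the usual step sizes they do not, and that no other truncation rule can repair this. The rule sees the old iterate only after gradient noise has been added to it. Enlarging the iterate does not help, because the residuals, and hence the noise, grow in proportion. Each step is therefore a noisy channel that carries about $1/(n\eta^2)$ bits, however large $p$ is.

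### 1.1 Related work

The debiased lasso is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). One-pass versions with $O(p)$ storage were developed by Han et al. (2024a,b). They use the dual averaging method of Agarwal et al. (2012), which accumulates gradients in a second $p$-vector. Han et al. (2024a) also found numerically that intervals based on plain stochastic gradient descent can undercover.

Two kinds of lower bounds are relevant. Those of Ng (2004) and Levy and Duchi (2019) concern rotation-invariant methods or linear updates, and do not cover thresholding. Zhou and Lin (2026) describe an obstruction for one nonlinear rule, hard thresholding at every step.

The second kind counts bits of memory (Shamir, 2014; Dagan and Shamir, 2018; Garg et al., 2026; Wu et al., 2026). The closest work is Steinhardt and Duchi (2015). They showed that $s$-sparse regression with $B$ bits has squared error of order $sp/(BN)$, up to logarithms, for $s\lesssim B\lesssim p$. Their bound gives no restriction once an algorithm stores $p$ real numbers, as all algorithms studied here do.

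Several of our ideas have precedents. Raginsky and Rakhlin (2011) and Pensia et al. (2018) treat noisy gradients as a channel. In our setting the noise is the fresh data, which also carry the signal. Braverman et al. (2020) use a different information cost for streams. Storing the state of an algorithm in its weights goes back at least to Abbe and Sandon (2020). Our hard instance for inference is a hidden confounder, as in Cai and Guo (2017).

### 1.2 Our contributions

- We prove lower bounds for estimation and inference under Gaussian design that hold for every truncation rule. They apply to every estimator computed from the final iterates and a finite side memory (Theorems 1 and 2).
- We extend the inference bound to the ODL formula, which stores an additional $p$-vector. Here the projection is lagged by one batch, the iterates are bounded, and the final estimate has bounded $\ell_1$ norm (Theorem 3).
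- We construct a rule that matches the estimation bound up to logarithms, and the inference bound for fixed sparsity, under the conditions given in the abstract (Theorem 4).
- We prove a streaming lower bound for real-valued states that needs only a bound on the mutual information between consecutive states (Lemma 1).

Section 2 defines the algorithms and Section 3 states the results. Section 4 discusses what remains open. All proofs are in the appendix.

## 2 Truncated gradient schemes

An initial batch $\mathcal D_0$ of size $n_0\ge0$ is followed by batches $\mathcal D_t=\{y_t,X_t\}$, $t=1,\dots,T$, each of size $n$. The observations are i.i.d. and satisfy
$$y_t=X_t\beta+\epsilon_t .$$
Let $N=n_0+nT$, and assume throughout that $p\ge N$. Write $\Sigma$ for the second moment matrix of the covariates and $\Theta=\Sigma^{-1}$. The target is $\beta_r$. Let $\gamma$ be the population coefficient in the regression of covariate $r$ on the others, and put $s_0=\|\beta\|_0$ and $s_r=\|\gamma\|_0$.

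### 2.1 Online estimation

A *scheme* keeps a real iterate $W_t$ and a register $\omega_t\in\{0,1\}^B$. The initial state is any function of $\mathcal D_0$. The update is
$$\omega_t=F_t(W_{t-1},\omega_{t-1},\mathcal D_t),\qquad W_t=\Psi_t\big(W_{t-1}+\eta_tZ_t^\top E_t,\ \omega_t\big).\tag{1}$$
In a *one-track* scheme, $W_t=w_t\in\mathbb R^p$, $Z_t=X_t$ and $E_t=y_t-X_tw_{t-1}$.

The maps $F_t$ and $\Psi_t$ are arbitrary Borel maps, and $\eta_t$ may depend on $t$ and $\omega_{t-1}$. The scheme may freeze $W_t$ after a preassigned time $T_1\le T$ and continue to update the register. All maps may use a random seed independent of the data. The *final state* consists of $W_T$, $\omega_T$ and the seed.

This class contains the algorithm of Langford et al. (2009), proximal gradient with any penalty, projection onto any set, and hard thresholding. It contains the algorithm of Fan et al. (2018), with $\mathcal D_0$ as the burn-in sample and the selected support in the register. The register can also hold data-driven tuning parameters.

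### 2.2 Online low-dimensional projection

Debiasing also needs an estimate of $\gamma$. In a *two-track* scheme, $d_t$ is column $r$ of $X_t$ and $Z_t$ consists of the other columns. The iterate is $W_t=(w_t,g_t)\in\mathbb R^{(p-1)\times2}$, and (1) is applied with
$$E_t=\big(y_t-\theta_{t-1}d_t-Z_tw_{t-1},\ \ d_t-Z_tg_{t-1}\big).$$
The working estimate $\theta_{t-1}$ of $\beta_r$ is read from the register, so this one coordinate has finite precision. The rule $\Psi_t$ sees both columns.

We also allow the two gradients to be computed from disjoint halves of the batch. With $n=2$, this covers single-observation algorithms that receive observations in alternation.

### 2.3 Debiased estimators

Put $z_t=d_t-Z_tg_{t-1}$. The running estimator $\sum_tz_t^\top(y_t-Z_tw_{t-1})/\sum_tz_t^\top d_t$ needs only two sums. These can be kept in the register to finite precision.

The ODL formula uses the final estimate instead:
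$$\hat\beta_{\mathrm{on},r}=\frac{\sum_tz_t^\top(y_t-Z_tw_T)}{\sum_tz_t^\top d_t}.\tag{2}$$
It needs the vector $\sum_tZ_t^\top z_t$, so we treat it separately. Han et al. (2021) form $z_t$ after updating the projection, whereas (2) forms it before.

## 3 Theoretical properties

Let $L=\log p$. All statements are for sufficiently large $p$.

**Assumption 1.** Suppose that

(A1) $\eta_t\ge\eta>0$ for all $t\le T_1$.

(A2) $\|W_t\|_F\le R$ and $|\theta_t|\le R$ for all $t$, where $R\ge2$.

(A3) In a two-track scheme, $n\ge2$.

Define
$$\mathcal C=\frac1{n\eta^2}+n\log R+B,\qquad N^*=n_0+n+\frac{N\mathcal C}{p}.$$
In Theorems 1 and 2, $c>0$ is an absolute constant.

**Theorem 1.** *Consider a one-track scheme satisfying Assumption 1, and let $1\le s\le p/2$. For every estimator $\hat\beta$ computed from the final state, there is a Gaussian model with $\Sigma=I$, $s_0\le s$, $\|\beta\|_2\le1$ and error variance in $[1/2,1]$ such that*
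$$\mathbb P\Big(\|\hat\beta-\beta\|_2^2\ge c\min\Big\{1,\frac{s}{N^*L^2}\Big\}\Big)\ge\frac17 .$$

Let $\mathcal P$ be the class of Gaussian models with $s_0\le2$, $s_r\le1$, $\|\beta\|_2\le1$, eigenvalues of $\Sigma$ in $[1/2,3/2]$, and error variance in $[1/2,1]$.

**Theorem 2.** *Consider a two-track scheme satisfying Assumption 1. Every estimator $\hat\beta_r$ computed from the final state satisfies*
$$\sup_{\mathcal P}\ \mathbb P\Big(|\hat\beta_r-\beta_r|\ge\frac{c}{N^*L^2}\Big)\ge0.45 .$$
*If an interval computed from the final state has coverage at least $0.95$ on $\mathcal P$, then under some model in $\mathcal P$ its length is at least $c/(N^*L^2)$ with probability at least $0.8$.*

**Theorem 3.** *Let $N\to\infty$. Consider two-track schemes satisfying Assumption 1 with $n_0=0$, $R$ fixed and $\|w_T\|_1\le R$. If $(N^*+N^2/p)L^4=o(\sqrt N)$, then the estimator (2) satisfies*
$$\liminf_{N\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big(\sqrt N\,|\hat\beta_{\mathrm{on},r}-\beta_r|\ge L/3\big)\ge\frac12 .$$

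**Remark 1.** The case $\eta\asymp1/N$ covers the usual schedules, in which the step is proportional to the inverse, or inverse square root, of the cumulative sample size. Smaller constant steps do not let a shrinkage rule move. Indeed, suppose that $|\Psi_t(v,\omega)_j|\le|v_j|$, $w_0=0$ and $R$ is fixed. Then $\mathbb E|w_{T,j}|=O(N\eta)$.

**Remark 2.** Condition (A2) is mild in Theorems 1 and 2. Suppose that the scheme starts at zero, $\eta_t\le1$, and the rule never increases the norm of $(W,\theta)$. With probability at least $1-1/p$, all data entries are at most $p$ in absolute value. Each step then multiplies $1+\|W\|_F+|\theta|$ by at most $p^{O(1)}$. On this event the scheme agrees with one that has $n\log R=O(NL)$. For $\eta=1/N$, this changes $N^*$ by a factor $O(L)$.

**Remark 3.** Condition (A3) has a specific role. Suppose that both tracks use the same single observation, and that the rule keeps $g_t=0$ and $w_{t,1}=0$. The two gradients are parallel, and their first entries reveal their ratio. The rule can then cancel the noise and recover $w_{t-1}$ exactly, whatever the step size.

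We now turn to the converse. Put
$$N_{\rm eff}=\min\Big\{N,\ n+\frac{N}{pn\eta^2}\Big\}.$$

**Assumption 2.** For a known constant $K\ge2$, suppose that

(B1) The covariate vector has sub-Gaussian norm at most $K$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

(B2) The errors are independent of the covariates, with mean zero, variance $\sigma^2\ge1/K$ and sub-Gaussian norm at most $K$. Moreover, $\|\beta\|_2\le K$.

**Theorem 4.** *Let Assumption 2 hold, with $n_0=0$, $T\ge L^3$ and $n\eta L\le1$. Let $s\ge1$ be known, with $sL^7\le N_{\rm eff}$. There are schemes with constant step $\eta$, $R=O(1)$ and $B=O(L)$ that have the following properties. The constants depend only on $K$.*

*(i) If $s_0\le s$, a one-track scheme satisfies $\|w_T-\beta\|_2^2\le CsL^6/N_{\rm eff}$ with probability at least $1-1/p$.*

*(ii) If $s_0+s_r\le s$ and $sL^6\sqrt N/N_{\rm eff}\to0$, a two-track scheme gives an estimator with*
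$$\sqrt N(\hat\beta_r-\beta_r)\big/\sqrt{\sigma^2\Theta_{rr}}\ \Rightarrow\ \mathcal N(0,1),$$
*together with a consistent estimator of $\sigma^2\Theta_{rr}$.*

If $n_0\le n$, $\log R=O(L)$ and $B\le1/(n\eta^2)$, then $\min(N,N^*)$ and $N_{\rm eff}$ agree up to a factor $O(L)$. Theorems 1, 2 and 4, with the parametric lower bound $1/N$, give the following exponents.

**Corollary 1.** *Let $p=N^{a+o(1)}$ and $2\le n=N^{\nu+o(1)}$, where $a>1$ and $0\le\nu<1$. Take $n_0=0$, and models satisfying Assumption 2 with $K$ large and $s_0+s_r\le s$ for a fixed $s\ge3$. Consider schemes with $\eta_t\ge1/N$ and $B+n\log R\le N^{2+o(1)}/n$, and put*
$$e=\min\{1,\max(\nu,\ 3-a-\nu)\}.$$
*The optimal worst-case squared error, in probability, is $N^{-e+o(1)}$. Uniform root-$N$ inference from the final state is possible if $e>1/2$ and impossible if $e<1/2$.*

**Remark 4.** The batch sizes $O(1)$ and $O(\log p)$ permitted by Han et al. (2021) correspond to $\nu=0$, where inference fails beyond $p=N^{5/2}$. The effect of batching is not monotone. At $p=N^{9/4}$, inference in this class is possible for $n=2$, impossible for $n=N^{1/3}$, and possible again for $n=N^{2/3}$.

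## 4 Discussion

At the usual step sizes and with small batches, truncating a gradient iterate cannot reproduce the logarithmic dependence on $p$ that ODL enjoys. The results also bear on the question of Han et al. (2021) about recovering variables dropped early in the stream. By Lemma 4, at most positions a coefficient much smaller than $1/(L\sqrt{N^*})$ leaves almost no trace in the final state. Dual averaging escapes the bound because its second vector accumulates gradients without entering the residuals.

Several questions remain. First, the rule in Theorem 4 is artificial. It shows that the lower bounds are sharp for the class, but a particular rule such as soft thresholding may fail earlier. Second, our necessary and sufficient conditions for inference differ by a factor $s$ and logarithms. Third, the lower bounds do not treat bounded designs, formula (2) with an unlagged projection, or two tracks sharing a single observation.

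## A Appendix

Constants $c,C$ may change from line to line. We write TV for total variation distance and $I$ for mutual information in nats. We use Bernstein's inequality in the following form. A sum of $m$ martingale differences with bounded conditional sub-exponential norms has absolute value at most $C(\sqrt{mL}+L)$ with probability at least $1-p^{-4}$.

Lemmas 1–4 give the lower bounds, and Lemma 5 gives the upper bound.

**Lemma 1.** *Under $P_0$, let all components of $D_t=(Y_t,\xi_{t1},\dots,\xi_{tq})$, $t\le T$, be independent. Let $P_j$ have density $\prod_t(1+\Delta_{tj})$ with respect to $P_0$. Here $\Delta_{tj}$ is a function of $(Y_t,\xi_{tj})$ with $\mathbb E_0(\Delta_{tj}\mid Y_t)=0$ and $|\Delta_{tj}|\le\delta\le1/4$. Let $V_0$ be constant and $V_t=f_t(V_{t-1},D_t)$, and let $\mathcal I=\sum_tI(V_{t-1};V_t)$ under $P_0$. Then*
$$\frac1q\sum_{j=1}^q\mathrm{TV}\big(P_j^{V_T},P_0^{V_T}\big)\le4\delta+12\delta\sqrt{\mathcal I/q}.$$

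*Proof.* All expectations are under $P_0$, and $\mathbb E_t$ denotes conditioning on $D_1,\dots,D_t$. Fix $j$ and a set $A$, and write $\Delta_t=\Delta_{tj}$. Define
$$\psi_T=1_A(V_T),\qquad\psi_{t-1}=\mathbb E_{t-1}[\psi_t(1+\Delta_t)].\tag{3}$$
Each $\psi_t$ is a function of $V_t$ with values in $[0,1]$, and $\psi_0=P_j(V_T\in A)$.

Let $a_t=\mathbb E_{t-1}[\psi_t\Delta_t]=\psi_{t-1}-\mathbb E_{t-1}\psi_t$ and $\alpha=\sum_t\mathbb E|a_t|$. Telescoping $\psi_t$ gives $|P_j(V_T\in A)-P_0(V_T\in A)|\le\alpha$. Telescoping $\psi_t^2$ gives
$$Q:=\sum_t\mathbb E(\psi_t-\psi_{t-1})^2=\mathbb E\psi_T^2-\psi_0^2+2\sum_t\mathbb E\psi_{t-1}a_t\le1+2\alpha.\tag{4}$$

Put $\Pi_{t,i}=\Delta_t\cdots\Delta_{t+i-1}$. Substitute (3) repeatedly into $a_t$ and use $\mathbb E_{t-1}\Pi_{t,i}=0$. This yields
$$a_t=\sum_{i=1}^{T-t}\mathbb E_{t-1}\big[(\psi_{t+i}-\psi_{t-1})\Pi_{t,i}\big]+\mathbb E_{t-1}\big[\psi_T\Pi_{t,T-t+1}\big].\tag{5}$$
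The last terms contribute at most $\sum_{i\ge1}\delta^i\le2\delta$ to $\alpha$. In every other term, the product ends one step before $V_{t+i}$ is formed. This is what allows us to use $I(V_{t+i-1};V_{t+i})$.

Let $\mathcal H=(V_{t-1},Y_t,\dots,Y_{t+i-1})$, $\Xi_j=(\xi_{tj},\dots,\xi_{t+i-1,j})$ and $I_{t,i,j}=I(\Xi_j;V_{t+i}\mid\mathcal H)$. We have $\mathbb E(\Pi_{t,i}\mid\mathcal H)=0$ and $|\Pi_{t,i}|\le\delta^i$. Pinsker's inequality therefore gives
$$\mathbb E\big[\mathbb E(\Pi_{t,i}\mid\mathcal H,V_{t+i})^2\big]\le2\delta^{2i}I_{t,i,j}.$$
In (5), conditioning on the past is the same as conditioning on $V_{t-1}$. By Cauchy–Schwarz, the $i$th term has $L^1$ norm at most $\|\psi_{t+i}-\psi_{t-1}\|_{L^2}\,\delta^i\sqrt{2I_{t,i,j}}$.

Since $\sum_t\|\psi_{t+i}-\psi_{t-1}\|_{L^2}^2\le(i+1)^2Q$, summing over $t$ and using (4) gives
$$\alpha\le2\delta+\kappa_j\sqrt Q\le2\delta+\kappa_j(1+\alpha),\qquad\kappa_j=\sum_{i\ge1}(i+1)\delta^i\Big(2\sum_tI_{t,i,j}\Big)^{1/2}.$$
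If $\kappa_j\le1/2$, then $\alpha\le4\delta+2\kappa_j$. If $\kappa_j>1/2$, this quantity exceeds one. In either case it bounds the total variation distance.

The $\Xi_j$ are independent given $\mathcal H$. Both they and $\mathcal H$ are determined by time $t+i-1$. By superadditivity and data processing,
$$\sum_jI_{t,i,j}\le I(\Xi_1,\dots,\Xi_q;V_{t+i}\mid\mathcal H)\le I(V_{t+i-1};V_{t+i}).$$
Finally, $\sum_{i\ge1}(i+1)\delta^i\le4\delta$. Jensen's inequality now gives $q^{-1}\sum_j\kappa_j\le4\delta\sqrt{2\mathcal I/q}$. ∎

The next lemma bounds the capacity of one gradient step.

**Lemma 2.** *Let $k\in\{1,2\}$, $n\ge k$ and $R\ge2$. Let $Z\in\mathbb R^{n\times q}$ be standard Gaussian and $E=U+ZA$. Here $A\in\mathbb R^{q\times k}$ is fixed, and $U$ is independent of $Z$ with i.i.d. $\mathcal N(0,\Omega)$ rows. Put $\Gamma=\Omega+A^\top A$, fix $W\in\mathbb R^{q\times k}$, and suppose that*
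$$\det\Omega\ge1/2,\qquad\operatorname{tr}\Gamma\le4R^2,\qquad W^\top W\preceq2\Gamma .$$
*There are an event $\mathcal G$ of probability at least $1/2$ and a probability measure $\mu$, the latter depending only on $n,q,k,\eta,R$, such that*
$$\mathbb P\big(W+\eta Z^\top E\in\cdot\,,\ \mathcal G\big)\le\exp\Big\{C\Big(\frac1{n\eta^2}+n\log R\Big)\Big\}\,\mu(\cdot).$$

*Proof.* The matrix $G=E\Gamma^{-1/2}$ is standard Gaussian. Each diagonal entry of $(G^\top G)^{-1}$ has the law of $1/\chi^2_{n-k+1}$. The matrix $S=ZW\Gamma^{-1/2}$ satisfies $\mathbb E\|S\|_F^2\le2nk$. For a large absolute constant $C$, the event
$$\mathcal G=\big\{\operatorname{tr}(G^\top G)^{-1}\le C/n,\ \ \|G\|_F^2+\|S\|_F^2\le Cn\big\}$$
thus has probability at least $1/2$.

Define $\tilde Z=Z+H$, where
$$H=\eta^{-1}E(E^\top E)^{-1}W^\top=\eta^{-1}G(G^\top G)^{-1}(W\Gamma^{-1/2})^\top .$$
Then $W+\eta Z^\top E=\eta\tilde Z^\top E$. On $\mathcal G$,
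$$\|H\|_F^2\le\frac{C}{n\eta^2},\qquad\langle Z,H\rangle=\eta^{-1}\langle S,G(G^\top G)^{-1}\rangle\le\frac C\eta\le C\Big(\frac1{n\eta^2}+n\Big).$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{n\times q}$. The conditional density of $E$ given $Z$ is at most one. The map $(Z,E)\mapsto(\tilde Z,E)$ preserves Lebesgue measure, because $H$ is a function of $E$. The law of $(\tilde Z,E)$ restricted to $\mathcal G$ therefore has density at most
$$\varphi(Z)=\varphi(\tilde Z)\exp\{\langle Z,H\rangle+\|H\|_F^2/2\}.$$
On $\mathcal G$, the matrix $E$ lies in the ball of radius $CR\sqrt n$ in $\mathbb R^{nk}$, which has volume at most $(CR)^{nk}$. Take $\mu$ to be the law of $\eta\tilde Z^\top E$ when $\tilde Z$ is standard Gaussian and $E$ is independently uniform on this ball. ∎

**Lemma 3.** *Let $u,\xi$ be independent standard Gaussian vectors in $\mathbb R^m$, where $m\ge L$. Let $\Lambda$ be the likelihood ratio of $(u,\rho u+\sqrt{1-\rho^2}\,\xi)$ with respect to $(u,\xi)$. Suppose that $\delta=C_0\rho\sqrt{mL}\le1/4$, where $C_0$ is a large absolute constant. Then there is a function $\Delta(u,\xi)$ with*
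$$|\Delta|\le\delta,\qquad\mathbb E(\Delta\mid u)=0,\qquad\mathbb E|\Lambda-1-\Delta|\le Cp^{-2}.$$

*Proof.* Direct calculation gives $\mathbb E\Lambda^2=(1-\rho^2)^{-m}\le2$ and
$$\log\Lambda=-\frac m2\log(1-\rho^2)+\frac{2\rho u^\top\xi-\rho^2(\|u\|_2^2+\|\xi\|_2^2)}{2(1-\rho^2)}.$$
With probability at least $1-Cp^{-4}$, we have $|u^\top\xi|\le C\sqrt{mL}$ and $\|u\|_2^2+\|\xi\|_2^2\le Cm$. On this event $|\Lambda-1|\le\delta/2$.

Let $\Delta'$ be $\Lambda-1$ clipped to $[-\delta/2,\delta/2]$. Cauchy–Schwarz gives $\mathbb E|\Lambda-1-\Delta'|\le Cp^{-2}$. Since $\mathbb E(\Lambda\mid u)=1$, the function $\Delta=\Delta'-\mathbb E(\Delta'\mid u)$ has the stated properties. ∎

We use two null models $P_0$ for an observation $(x,y)$. Each comes with an index set $J$ and a standard normal variable $u$.

- **(a) One track.** Here $P_0=P_\beta$, under which $x\sim\mathcal N(0,I)$ and $y=x^\top\beta+\sigma_\beta u$, with $u$ independent of $x$ and $\sigma_\beta^2=1-\|\beta\|_2^2\ge1/2$. Let $J=\{j:\beta_j=0\}$.
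- **(b) Two tracks.** Here $(x,y)\sim\mathcal N(0,I)$, $u=(x_r+y)/\sqrt2$ and $J=\{j:j\ne r\}$.

For $j\in J$, let $P_j$ be obtained by replacing $x_j$ with $\rho u+\sqrt{1-\rho^2}\,x_j$. Let $\mathrm{TV}_j$ be the distance between the laws of the final state under $P_j$ and $P_0$.

**Lemma 4.** *Under Assumption 1, in both cases,*
$$\frac1p\sum_{j\in J}\mathrm{TV}_j\le C\rho L\sqrt{N^*}+\frac Cp .$$

*Proof.* We may fix the seed and assume that $\rho L\sqrt{N^*}$ is below a small constant. First let $T_1=T$.

*Blocks.* Put $\ell=\lceil8L\rceil$. Add fewer than $\ell$ batches to $\mathcal D_0$, so that the remaining batches form blocks of length $\ell$. By the formula for $\mathbb E\Lambda^2$, replacing the law of this initial segment by $P_0$ costs at most $C\rho\sqrt{n_0+n\ell}$ in total variation. We make this replacement and condition on the segment.

Next apply Lemma 3 with $m=n\ell$. At total cost $C/p$, the likelihood ratio of each block can be replaced by $1+\Delta$, where $|\Delta|\le\delta\le C\rho L\sqrt n$. This is the setting of Lemma 1, with $Y$ consisting of the responses and the covariates outside $J$.

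*One step.* Under $P_0$, Lemma 2 applies to each batch, conditionally on the preceding state.

- In case (a), $A=\beta-w$ and $\Omega=\sigma_\beta^2$. Also $\|w\|_2^2\le2\|w-\beta\|_2^2+2\|\beta\|_2^2\le2\Gamma$.
- In case (b), $A=-W$ and $U=(y-\theta d,d)$. Thus $\det\Omega=1$ and $W^\top W\preceq\Gamma$.

In both cases (A2) gives $\operatorname{tr}\Gamma\le4R^2$. If the tracks use disjoint halves, we apply the lemma with $k=1$ to each half.

Now mix uniformly over the $4^B$ values of $(\omega_{t-1},\omega_t)$, which also determine $\eta_t$, and apply $\Psi_t$. We obtain an event $\mathcal G_t$ of conditional probability at least $1/4$ and a probability measure $\mu_t$ such that
$$P_0\big((W_t,\omega_t)\in\cdot\,,\ \mathcal G_t\mid W_{t-1},\omega_{t-1}\big)\le e^{C\mathcal C}\mu_t(\cdot).\tag{6}$$
The measure $\mu_t$ does not depend on the preceding state.

*One block.* Let $V_i$ be the state after block $i$. Replace it by an absorbing symbol $\dagger$ if some block so far contains no occurrence of $\mathcal G_t$. The null probability of reaching $\dagger$ is at most $T(3/4)^\ell\le1/p$. For any set of final states, this modification lowers its $P_0$-probability by at most $1/p$ and does not raise its $P_j$-probability. It therefore suffices to bound the distances for the modified chain.

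By (6), the conditional law of $V_i$ given $V_{i-1}$ is at most a unit mass at $\dagger$ plus $e^{C\mathcal C}\sum_t\mu_t'$. The sum runs over the block, and $\mu_t'$ is $\mu_t$ propagated to the end of the block under $P_0$. This dominating measure does not depend on $V_{i-1}$. Hence
$$I(V_{i-1};V_i)\le\log(1+\ell e^{C\mathcal C})\le C\ell\,\mathcal C,$$
and $\mathcal I\le CT\mathcal C$. Lemma 1 contributes at most $C\delta(1+\sqrt{T\mathcal C/p})\le C\rho L\sqrt{N^*}$, as required.

*Frozen iterates.* If $T_1<T$, use the bound just proved to replace the law of the state at time $T_1$ by its null law, and condition on that state. Afterwards only the register changes, so consecutive states have mutual information at most $B$. Repeating the argument without $\dagger$ gives the same bound for this second period. ∎

**Proof of Theorem 1.** Let $b^2=\min\{1/(2s),\,c_1/(N^*L^2)\}$. In case (a), the choice $\rho=b/\sigma_\beta$ gives $P_j=P_{\beta+be_j}$. For small $c_1$, Lemma 4 yields $\sum_{j\in J}\mathrm{TV}_j\le p/8$ whenever $\|\beta\|_2^2\le1/2$.

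Take $s$ disjoint groups of $m=\lfloor p/s\rfloor\ge p/(2s)$ coordinates. Independently for each group, let $\beta$ vanish on it with probability $1/2$, and otherwise place the value $b$ at a uniform position. Let $\chi_i$ indicate that some coordinate in group $i$ is estimated with error at least $b/2$.

If $\beta$ vanishes on group $i$ and $j$ belongs to that group, then
$$P_\beta(\hat\beta_j\ge b/2)+P_{\beta+be_j}(\hat\beta_j<b/2)\ge1-\mathrm{TV}_j .$$
Averaging over the prior and summing over groups gives
$$\mathbb E\sum_i\chi_i\ge\frac s2-\frac1m\,\mathbb E\sum_{j\in J}\mathrm{TV}_j\ge\frac s4 .$$
Since $\sum_i\chi_i\le s$, it is at least $s/8$ with probability at least $1/7$. On that event $\|\hat\beta-\beta\|_2^2\ge sb^2/32$. Some $\beta$ in the support of the prior therefore has the stated property. ∎

**Proof of Theorem 2.** Use case (b) with $\rho=\sqrt2\,b$ and $b\le1/2$. Under $P_j$, the variable $x_j$ has covariance $b$ with each of $x_r$ and $y$, and these two are uncorrelated. Solving the normal equations gives
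$$\beta_r=-\frac{b^2}{1-b^2},\qquad\beta_j=\frac b{1-b^2},\qquad\gamma=be_j .\tag{7}$$
Both $P_0$ and $P_j$ belong to $\mathcal P$.

Take $b^2=c_1/(N^*L^2)$ with $c_1$ small. By Lemma 4, some $j$ has $\mathrm{TV}_j\le0.1$. The two values of $\beta_r$ differ by at least $b^2$. The probabilities of an error of at least $b^2/2$ under the two models thus sum to at least $0.9$.

An interval with coverage $0.95$ contains both values with $P_0$-probability at least $1-0.05-0.05-0.1=0.8$. ∎

**Proof of Theorem 3.** Use case (b) with $b^2=L/\sqrt N$, which tends to zero. We approximate (2) by a function of the final state of an enlarged scheme.

Add to the seed an $N\times(p-1)$ matrix $S$ of independent signs. Add to the register
$$a_1=\sum_tz_t^\top d_t,\qquad a_2=\sum_tz_t^\top y_t,\qquad S\bar g,\quad\text{where }\bar g=T^{-1}\sum_tg_{t-1}.$$
Round the increments to multiples of $p^{-3}$ and clip them at $\pm p^3$. This uses $O(NL)$ bits and causes negligible error.

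By Lemma 4 and the hypothesis, the average of $\mathrm{TV}_j$ for the enlarged scheme tends to zero. At most $R\sqrt p$ coordinates of $w_T$ exceed $p^{-1/2}$ in absolute value. We can therefore choose $j$ with $\mathrm{TV}_j\to0$ and $P_0(|w_{T,j}|>p^{-1/2})\to0$. By (7), $\gamma^\top w_T=o_{\mathbb P}(b^2)$ under both $P_0$ and $P_j$.

Under both models the rows of $Z_t$ have identity covariance. Bernstein's inequality gives $a_1/N\to1$ in probability and
$$\Big\|\sum_tZ_t^\top z_t-N(\gamma-\bar g)\Big\|_\infty=O_{\mathbb P}(\sqrt{NL}).$$
The iterates are independent of $S$. Given them, $\langle S\bar g,Sw_T\rangle$ has mean $N\bar g^\top w_T$ and variance at most $2NR^4$. Since $\|w_T\|_1\le R$ and $\sqrt{L/N}=o(b^2)$,
$$\hat\beta_{\mathrm{on},r}=\frac{a_2+\langle S\bar g,Sw_T\rangle}{a_1}+o_{\mathbb P}(b^2).$$
The leading term is computed from the enlarged final state. As in Theorem 2, under one of the two models it errs by at least $b^2/2$ with probability at least $1/2-o(1)$. The claim follows. ∎

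For the upper bound, the rule writes a record into the iterate with an error-correcting code. After the gradient step it decodes the record, reconstructs the old iterate, and obtains the gradient by subtraction.

**Lemma 5.** *Let $n,T,\eta,s$ satisfy the conditions of Theorem 4. Let the covariates have dimension $q\in\{p-1,p\}$ and satisfy (B1). Suppose that the response has sub-Gaussian norm at most $A$, and that its population regression coefficient $\pi$ is $s$-sparse with $\|\pi\|_2\le A$. There is a one-track scheme with step $\eta$, bounded iterates, no register and $T_1\le T/L$ such that*
$$\|w_{T_1}-\pi\|_2^2\le CsL^6/N_{\rm eff}$$
*with probability at least $1-1/p$. The constants depend only on $K$ and $A$.*

*Proof.* Let $M=\min\{q,\lfloor c_1/(n\eta^2L^2)\rfloor\}$ with $c_1$ small. Since $n\eta L\le1$, we have $N_{\rm eff}\le2/(n\eta^2)$. The hypotheses then give $M\ge c\max(n,sL^5)$.

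*Storage.* By the Varshamov–Gilbert bound, $\{\pm1\}^M$ contains at least $2^{M/8}$ words at mutual Hamming distance at least $M/8$. Multiply them by $3(2A+1)/\sqrt M$, so that their Euclidean distances exceed $2(2A+1)$. Place them on the first $M$ coordinates.

The scheme maintains a record of at most $M/8$ bits, which includes an estimate $u$ with $\|u\|_2\le2A$. Its iterate is
$$w_t=u+\varsigma_t\circ v_t .$$
Here $v_t$ is the codeword of the record, $\varsigma_t$ is a fresh vector of signs from the seed, and $\circ$ is the entrywise product.

At the next step, the rule removes the signs from the first $M$ coordinates of its input and selects the nearest codeword. This is correct whenever $\eta Z_{t+1}^\top E_{t+1}$ has norm at most one on those coordinates. The rule then knows $w_t$, and hence the whole vector $Z_{t+1}^\top E_{t+1}$.

The iterates are bounded, so with probability at least $1-p^{-2}$,
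$$\|Z_t^\top E_t-n\Sigma(\pi-w_{t-1})\|_\infty\le CL\sqrt n\quad\text{for all }t.\tag{8}$$
The norm in question is then at most $C\eta(n+L\sqrt{Mn})\le1$. It suffices to analyze the process in which decoding is always correct, since the two processes agree on the event (8).

*Gradient estimates.* Put $\kappa=K^{-2}$ and use $i_*=\lceil2L/\kappa\rceil$ rounds, with $u$ fixed within each round. Split the coordinates into $Q\le CpL/M$ groups of size at most $c_2M/L$. Let $\tau=\lfloor T/(Li_*Q)\rfloor$.

If $\tau\ge1$, each round visits the groups in turn. For each group it sums the corresponding entries of $Z_t^\top E_t$ over $\tau$ batches. The increments are rounded to multiples of $1/p$ and clipped at $\pm p^2$, which is inactive under (8). Each counter takes $O(L)$ bits. If $\tau=0$, each round uses one batch for all coordinates and needs no counters.

Either schedule ends by time $T/L$. Each coordinate receives $m=n\max(1,\tau)$ observations per round, and
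$$m\ge c\Big(n+\frac{NM}{pL^3}\Big)\ge\frac{cN_{\rm eff}}{L^5}\ge L.$$

Let $\hat h$ be the vector of these sums divided by $m$. Apart from rounding, $m\{\hat h-\Sigma(\pi-u)\}_j$ is a sum of two martingales. The first is the sampling error, which has $m$ sub-exponential increments. The second has the $m/n$ increments $-n\{\Sigma(\varsigma_t\circ v_t)\}_j$, each conditionally sub-Gaussian with scale $Cn/\sqrt M\le C\sqrt n$. With probability at least $1-Cp^{-2}$, in every round,
$$\|\hat h-\Sigma(\pi-u)\|_\infty\le C_1\sqrt{L/m},\qquad C_1\ge1.\tag{9}$$

*Updates.* Start from $u=0$. For $i=0,1,\dots$, put
$$e_*=\frac{8C_1}{\kappa}\sqrt{\frac{sL}{m}},\qquad e_i=\max\{A(1-\kappa/2)^i,e_*\},\qquad\lambda_i=\frac{\kappa e_i}{8\sqrt s}.$$
For large $p$ we have $e_*\le A$. In round $i$, form $u^+$ by soft thresholding $u+\hat h/K$ at $2\lambda_i$ and rounding toward zero to multiples of $1/p$. This is done group by group. If $u^+$ acquires norm above $2A$, or more than $s(1+64/\kappa^2)$ nonzero entries, reset it to zero.

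The record holds $u$, the finished part of $u^+$, and the counters. It needs at most $C(sL+c_2M)\le M/8$ bits for small $c_2$.

Suppose that (9) holds and $\|u-\pi\|_2\le e_i$. Then $u+\hat h/K=\pi+f+\zeta$, where $f=(I-\Sigma/K)(u-\pi)$ and
$$\|f\|_2\le(1-\kappa)e_i,\qquad\max(\|\zeta\|_\infty,1/p)\le\lambda_i .$$
Off the support of $\pi$, we have $|u_j^+|\le(|f_j|-\lambda_i)_+$. On the support, $|u_j^+-\pi_j|\le|f_j|+4\lambda_i$. Hence
$$\|u^+-\pi\|_2\le\|f\|_2+4\lambda_i\sqrt s\le e_{i+1},\qquad\|u^+\|_0\le s+\|f\|_2^2/\lambda_i^2\le s(1+64/\kappa^2).$$
In particular, no reset occurs. After $i_*$ rounds the error is at most $e_*$, and $e_*^2\le CsL^6/N_{\rm eff}$. The rule then outputs $u$ without a codeword and freezes. ∎

**Proof of Theorem 4.** Part (i) is Lemma 5 with $\pi=\beta$.

For part (ii), set $\theta_t=0$ and apply Lemma 5 to each column. The two targets are $\pi=\beta_{-r}+\beta_r\gamma$ and $\gamma$. Both are $s$-sparse, and Assumption 2 provides a constant $A$ depending only on $K$. Let $\hat\pi$ and $\hat\gamma$ be the frozen iterates.

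We finish with the sample-splitting argument of Chernozhukov et al. (2018). For each of the remaining $N'\ge N(1-1/L)$ observations, compute $\hat z=x_r-x_{-r}^\top\hat\gamma$ and $\hat e=y-x_{-r}^\top\hat\pi$. Keep $\sum\hat z^2$, $\sum\hat z\hat e$ and $\sum\hat e^2$ in the register, rounded as in the proof of Theorem 3. Define $\hat\beta_r=\sum\hat z\hat e/\sum\hat z^2$.

Let $z=x_r-x_{-r}^\top\gamma$, $\delta_1=\gamma-\hat\gamma$ and $\delta_2=\pi-\hat\pi-\beta_r\delta_1$. Then
$$\hat z(\hat e-\beta_r\hat z)=(z+x_{-r}^\top\delta_1)(\epsilon+x_{-r}^\top\delta_2).$$
Condition on frozen iterates that satisfy Lemma 5. The difference between this product and $z\epsilon$ has variance $o(1)$ and mean
$$\delta_1^\top\Sigma_{-r,-r}\delta_2=O(sL^6/N_{\rm eff})=o(N^{-1/2}).$$
Also $\sum\hat z^2/N'=1/\Theta_{rr}+o_{\mathbb P}(1)$. Therefore
$$\sqrt N(\hat\beta_r-\beta_r)=\frac{\Theta_{rr}}{\sqrt{N'}}\sum z\epsilon+o_{\mathbb P}(1).$$
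The variables $z\epsilon$ have variance $\sigma^2/\Theta_{rr}$ and bounded third moments, so Lyapunov's theorem gives the normal limit. The ratio $\sum(\hat e-\hat\beta_r\hat z)^2/\sum\hat z^2$ is computable from the register and is consistent for $\sigma^2\Theta_{rr}$. ∎
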